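# Sampling-Based Small-Ball Bounds for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

How unlikely is it that the norm of a Gaussian vector falls far below its mean? Paouris, Tikhomirov and Valettas showed that every norm on $\mathbb R^n$ has a position in which this probability is at most $\exp(-cn^{1/4-\varepsilon})$. They reached the exponent $1-\varepsilon$ of the cube only for unconditional norms. We close this gap: every norm has a position in which $\Pr[\|G\|\le\delta\,\mathbb E\|G\|]\le3\exp(-cn^{1-C\delta^2})$ for all $\delta$, and this is optimal up to the constants. The bound comes with a dimension-free theorem. A convex set of Gaussian measure $e^{-k}$ has a section of codimension at most $m\ge Ck$ on which the mean of its gauge is $O(\sqrt{\log m/\log(m/k)})$. This also lowers the factor $\log m$ in Li and Linde's approximation bound for Gaussian processes to the optimal $\sqrt{\log m}$. The proof resembles a scheme from safe reinforcement learning, in which finitely many prior samples are truncated and exploration stops when a constraint becomes infeasible.

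## 1 Introduction

Small-ball probabilities control the metric entropy of reproducing kernel Hilbert spaces (Kuelbs and Li, 1993), the approximation of Gaussian processes (Li and Linde, 1999) and the diameter of random sections of convex bodies (Klartag and Vershynin, 2007). They are much harder to estimate than the expected norm, so one would like to pass between the two quantities.

Two obstacles stand in the way. First, a few directions of large variance can inflate the expected norm while barely affecting the small-ball exponent. These directions must be removed or rescaled. Second, the classical comparison that applies afterwards uses the $K$-convexity constant, which costs a logarithm (Pisier, 1989). This loss is too large when the radius of the ball is a fixed fraction of the mean.

We address both obstacles with a scheme resembling the one that Vignola et al. (2026) use for safe reinforcement learning. They draw finitely many samples from a Gaussian prior, truncate each one to a confidence set, and explore until a constraint on the uncertainty becomes infeasible. We first slice a convex set for as long as some direction is informative about it. We then draw $M$ Gaussian samples and truncate each one into the slice. The average of the truncated samples lies in the set by convexity, while the average of the original samples is still Gaussian. Infeasibility of the exploration constraint forces different samples to be truncated in nearly orthogonal directions. The two averages are therefore comparable already for small $M$.

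**Our contribution.**

- We prove a dimension-free bound on the mean gauge of a section of a convex set in terms of its Gaussian measure. It is sharp for all admissible values of the measure and the codimension.
- We show that every norm in minimal mean position obeys a small-ball bound of the same form as the cube. This raises the known exponent from $1/4$ to $1$. The result also covers non-symmetric support functions.
- We determine the optimal logarithmic loss in passing from small-ball probabilities to finite-rank approximation. We also obtain a one-sided Dvoretzky theorem in dimension $n^{1-\alpha}$ for every normed space.

## 2 Related Work

**Small balls in normed spaces.** Latała and Oleszkiewicz (2005) and Klartag and Vershynin (2007) bound small-ball probabilities through global parameters of the norm. Paouris and Valettas (2018) give a bound in terms of its variance. Closest to our work, Paouris, Tikhomirov and Valettas (2022) use hypercontractivity to obtain bounds that depend only on the dimension. Their exponents are $1/4-\varepsilon$ for general norms and $1-\varepsilon$ for unconditional norms. These are the best such bounds we know of, and they are the ones recorded in the recent account of Mourtada (2026, Section 1.6).

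**Approximation and mean width.** Li and Linde (1999) convert small-ball estimates into approximation rates. They lose a factor $\log m$ in general Banach spaces and nothing in $K$-convex ones. The same logarithm appears in the classical reverse Urysohn inequality. To our knowledge, a recent preprint of Paouris and Pathak (2026) lowers it there to $\sqrt{\log n}$ by stochastic localization. That corresponds to the regime $k\asymp m\asymp n$ of Theorem 1, for which we claim no priority. Our applications need two further features: independence of the ambient dimension, and the gain of $\log(m/k)$.

**Sampling and exploration.** Vignola et al. (2026) build on the small-ball sample bound of Prajapat et al. (2025), and on truncation and exploration constraints from earlier work of Prajapat and coauthors. Our construction resembles this design but uses none of their theorems. The variance deficit that drives our exploration step is, for symmetric sets and up to normalization, the convex influence of De, Nadimpalli and Servedio (2022). The step itself is a density increment argument. The entropy computation in Lemma 7 follows Cordero-Erausquelin (2002).

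## 3 Problem Setting

### 3.1 Gaussian Measure and Sublinear Functions

Let $G$ be a standard Gaussian vector in $\mathbb R^n$, with law $\gamma$. For a subspace $F$, let $G_F$ be the orthogonal projection of $G$ onto $F$, with law $\gamma_F$. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Logarithms are natural.

A function is *sublinear* if it is finite, convex and positively homogeneous. Norms and support functions of convex bodies are examples. For such an $f$ we set $w(f):=\mathbb Ef(G)\ge0$. The *gauge* of a convex set $L\ni0$ is $\|x\|_L:=\inf\{s>0:x\in sL\}$.

### 3.2 Objective

Our main goal is the question left open by the exponents of Paouris, Tikhomirov and Valettas (2022). Given $\varepsilon>0$, is there a $\delta>0$ such that every norm on $\mathbb R^n$, for $n$ large, admits an invertible $T$ with

$$\Pr\big[\|TG\|\le\delta\,\mathbb E\|TG\|\big]\le\exp(-n^{1-\varepsilon})\,?\tag{1}$$

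A second question concerns a centered Gaussian vector $X$ in a separable Banach space. Its small-ball exponent and approximation numbers are

$$\phi(\zeta):=-\log\Pr[\|X\|\le\zeta],\qquad l_m(X):=\inf\,\mathbb E\Big\|\sum_{i>m}g_ie_i\Big\|.$$

The infimum runs over all expansions $X\overset{d}{=}\sum_ig_ie_i$ with independent standard normal $g_i$. For $p>0$ and $q\in\mathbb R$, Li and Linde (1999) proved

$$\phi(\zeta)=O\big(\zeta^{-p}\log^q(1/\zeta)\big)\quad\Longrightarrow\quad l_m(X)=O\big(m^{-1/p}(\log m)^{q/p+\beta}\big)\tag{2}$$

with $\beta=1$. Brownian motion requires $\beta\ge1/2$. We seek the smallest valid $\beta$.

### 3.3 Assumptions

**Assumption 1 (Prior mass).** The set $K\subseteq\mathbb R^n$ is closed and convex. The real numbers $k\ge1$ and $m$ satisfy $\gamma(K)\ge e^{-k}$ and $m\ge10^5k$.

Here $m$ is the number of directions that we may discard. For (1), we instead rescale the space.

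**Assumption 2 (Balanced position).** The function $f$ is sublinear, $w(f)>0$, and

$$\mathbb E\nabla f(G)=0,\qquad\mathbb E\big[\nabla f(G)\,G^\top\big]=\frac{w(f)}{n}I.$$

This is the first-order condition for the minimal mean width position (Giannopoulos and Milman, 2000), together with a centering. Every norm satisfies it after a linear change of variables. The support function of any convex body satisfies it after an affine map of the body (Lemma 4).

## 4 Background

**Truncation to a convex set.** Clipping maps samples into a box without increasing distances. The following map does the same for any convex set, and its output has exactly the truncated Gaussian law.

**Lemma 1 (Brenier, 1991; McCann, 1997; Caffarelli, 2000).** *Let $L\subseteq F$ be closed and convex with $\gamma_F(L)>0$. There is a $1$-Lipschitz map $\Phi:F\to L$, the gradient of a convex function, such that $\Phi(G_F)$ has law $\gamma_F(\cdot\mid L)$. For almost every $x$, the matrix $D\Phi(x)$ is symmetric, $0\preceq D\Phi(x)\preceq I$, and*

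$$\gamma_F(L)\,e^{-|x|^2/2}=e^{-|\Phi(x)|^2/2}\det D\Phi(x).\tag{3}$$

**Sums over samples.** We control the total truncation error through its derivative, using two known inequalities.

**Lemma 2 (Maurey and Pisier; Pisier, 1986, Theorem 2.2).** *Let $Q$ be a Lipschitz map between Euclidean spaces and let $f$ be a finite convex function. For independent standard Gaussian vectors $W,W'$,*

$$\mathbb Ef\big(Q(W)-\mathbb EQ(W)\big)\le\mathbb Ef\Big(\frac\pi2\,DQ(W)W'\Big).$$

**Lemma 3 (Tropp, 2012, Lemmas 3.4 and 5.8).** *Let $S$ be a sum of independent random symmetric matrices, each between $0$ and $I$. For every $\theta>0$,*

$$\mathbb E\operatorname{tr}e^{\theta S}\le\operatorname{tr}\exp\big((e^\theta-1)\,\mathbb ES\big).$$

We also use Gaussian integration by parts, the Gaussian Poincaré inequality, Prékopa's theorem, and the inequalities of Anderson, Šidák and Sudakov in their textbook forms.

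## 5 Algorithm

Under Assumption 1, set

$$\eta:=2\sqrt{k/m}\le\frac1{100},\qquad M:=\Big\lceil\frac{100\log m}{\log(m/k)}\Big\rceil\le\frac{101\log m}{\log(m/k)}.\tag{4}$$

The procedure below maintains an affine subspace $z+F$ and the slice $L=(K-z)\cap F$. It serves as an existence proof, and we make no claim about its running time.

**Exploring under a constraint.** A direction is informative if conditioning on $L$ reduces its variance. Each episode asks for

$$v\in F,\quad|v|=1,\quad\text{such that}\quad\operatorname{Var}\big(\langle v,G_F\rangle\,\big|\,G_F\in L\big)\le1-\eta.\tag{5}$$

If such a $v$ exists, then some slice $L_t:=\{y\in F\cap v^\perp:y+tv\in L\}$ satisfies

$$\gamma_{F\cap v^\perp}(L_t)\ge e^{\eta^2/4}\,\gamma_F(L),\tag{6}$$

and $t=0$ works when $L=-L$ (Lemma 6). We pass to that slice. Since measures are at most one, this can happen at most $m$ times.

**Truncating the samples.** Once (5) is infeasible, we draw $M$ Gaussian samples in $F$ and apply the map $\Phi$ of Lemma 1 to each. The truncation error is $R(x):=x-\Phi(x)$, with derivative $H:=DR$. A single $H(G_F)$ may have many eigenvalues close to one. However, infeasibility of (5) gives $\mathbb EH(G_F)^2\preceq\eta I$, so independent samples rarely share such directions.

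> **Algorithm 1: Slice, sample and truncate**
>
> **Require:** $K,k,m$ as in Assumption 1, and $\eta,M$ as in (4).
>
> 1. Set $F\leftarrow\mathbb R^n$, $z\leftarrow0$, $L\leftarrow K$.
> 2. While (5) has a solution $v$, choose $t$ satisfying (6), with $t=0$ if $L=-L$. Update $L\leftarrow L_t$, $z\leftarrow z+tv$, $F\leftarrow F\cap v^\perp$.
> 3. Draw $G_1,\dots,G_M$ independently from $\gamma_F$.
> 4. Truncate: $Y_i\leftarrow z+\Phi(G_i)\in K$.
> 5. Return $F$, the center $b:=z+\mathbb E\Phi(G_F)$, and the averages $\bar G:=\frac1M\sum_iG_i$ and $\bar Y:=\frac1M\sum_iY_i$.

The subspace $F$ and the center $b$ are deterministic.

## 6 Results

We state the results here and prove them in the appendices. The first describes the section that the algorithm finds.

**Theorem 1 (Sections).** *Under Assumption 1, there are a point $b\in K$ and a subspace $F$ of codimension at most $m$ such that*

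$$\mathbb E\|G_F\|_{K-b}\le21\sqrt{\frac{\log m}{\log(m/k)}}.$$

*If $K=-K$, one can take $b=0$.*

The dimension $n$ does not appear. Discarding $O(k)$ directions gives the factor $\sqrt{\log m}$, and discarding $k^{1+\varepsilon}$ directions gives a factor that depends only on $\varepsilon$.

In the balanced position, discarding a quarter of the directions reduces the mean by at most a quarter. This leads to our main result.

**Theorem 2 (Small balls).** *Let $c=10^{-6}$ and $C=1616$. If $f$ satisfies Assumption 2, then for every $\delta\in(0,1)$,*

$$\Pr\big[f(G)\le\delta\,\mathbb Ef(G)\big]\le3\exp\big(-c\,n^{1-C\delta^2}\big).$$

*In particular, every norm on $\mathbb R^n$ admits an invertible $T$ such that this holds for $f(x)=\|Tx\|$ and all $\delta$ simultaneously.*

Taking $\delta=\sqrt{\varepsilon/(2C)}$ answers (1) affirmatively. Since Theorem 1 is dimension-free, it also applies to Gaussian processes.

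**Corollary 1 (Approximation).** *Let $X$ be a centered Gaussian vector in a separable Banach space. If $\zeta>0$, $k\ge\max\{1,\phi(\zeta)\}$ and $m\ge10^5k$ is an integer, then*

$$l_m(X)\le21\,\zeta\sqrt{\frac{\log m}{\log(m/k)}}.$$

*In particular, (2) holds with $\beta=1/2$.*

The displayed bound uses the small-ball exponent at a single radius and needs no regularity of $\phi$.

**Corollary 2 (One-sided Dvoretzky theorem).** *Let $\alpha\in(0,1)$ and $n\ge n_0(\alpha)$, and let the norm $\|\cdot\|$ satisfy Assumption 2. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix with $d\le n^{1-\alpha}$. With probability at least $1-2/n$,*

$$\|\Gamma y\|\ge\frac{\sqrt\alpha}{120}\,\mathbb E\|G\|\cdot|y|\qquad\text{for all }y\in\mathbb R^d.$$

## 7 Examples

**The cube.** Both theorems are optimal up to their numerical constants. For Theorem 2, this remains true whichever position is chosen.

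**Proposition 1 (Sharpness).** *There is a universal $c'>0$ with the following properties.*

1. *For every $k\ge1$ and every integer $m\ge10^5k$, some cube $K\subset\mathbb R^{2m}$ with $\gamma(K)\ge e^{-k}$ satisfies*
$$\mathbb E\|G_F\|_{K-b}\ge c'\sqrt{\log m/\log(m/k)}$$
*for all $b\in K$ and all $F$ of codimension at most $m$.*
2. *For $\delta\in(0,1)$, $n\ge n_0(\delta)$ and every invertible $T$,*
$$\Pr\big[\|TG\|_\infty\le\delta\,\mathbb E\|TG\|_\infty\big]\ge\exp\big(-3n^{1-c'\delta^2}\big).$$

**Brownian motion.** In $C[0,1]$, Brownian motion has $\phi(\zeta)\asymp\zeta^{-2}$ and $l_m\asymp\sqrt{\log m/m}$ (Maiorov and Wasilkowski, 1996). Hence $\beta=1/2$ is the smallest exponent for which (2) holds in general.

## 8 Conclusion

We have shown that the cube has the weakest small-ball decay among all suitably positioned norms, up to numerical constants in the bound. We have also found the optimal logarithmic loss between small-ball estimates and finite-rank approximation. Both results come from averaging a few truncated Gaussian samples after an exploration phase.

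Our constants are large, and Theorem 2 is informative only for $\delta<C^{-1/2}$. For the standard cube, the probability is $\exp(-n^{1-\delta^2+o(1)})$. We do not know whether every norm attains the constant $C=1$ asymptotically.

## A Technical Lemmas

The two lemmas in this appendix are standard. We include their proofs for completeness.

**Lemma 4.** *Let $f$ be sublinear with $f(x)+f(-x)>0$ for $x\ne0$. There are $T\in SL_n$ and $a\in\mathbb R^n$ such that $x\mapsto f(Tx)-\langle a,x\rangle$ satisfies Assumption 2. If $f$ is a norm, then $a=0$.*

*Proof.* The map $T\mapsto\mathbb Ef(TG)=\frac12\mathbb E[f(TG)+f(-TG)]$ is a norm on matrices. It therefore attains a positive minimum on the closed set $SL_n$. Let $T$ be a minimizer and put $h:=f\circ T$.

For every traceless $B$, the function $s\mapsto\mathbb Eh(e^{sB}G)$ is minimal at $s=0$. Since $h$ is Lipschitz and differentiable almost everywhere, dominated convergence gives $\mathbb E\langle\nabla h(G),BG\rangle=0$. Hence $\mathbb E[\nabla h(G)G^\top]$ is a multiple of $I$. Its trace is $w(h)$, because $\langle\nabla h(x),x\rangle=h(x)$.

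Set $a:=\mathbb E\nabla h(G)$. Subtracting $\langle a,\cdot\rangle$ centers the gradient and changes neither this matrix nor $w(h)$. If $h$ is even, then $a=0$. ∎

**Lemma 5.** *Let $f$ be sublinear.*

1. *If $f$ is defined on $F$ and $W$ is a centered Gaussian vector in $F$ with covariance $\preceq\lambda I$, then $\mathbb Ef(W)\le\sqrt\lambda\,\mathbb Ef(G_F)$.*
2. *Under Assumption 2, $\mathbb Ef(b+AG)\ge\frac{\operatorname{tr}A}{n}\,w(f)$ for every vector $b$ and matrix $A$.*

*Proof.* For the first claim, write $\sqrt\lambda\,G_F\overset d=W+W'$ with $W'$ an independent centered Gaussian vector. Then apply Jensen's inequality to $W'$.

For the second claim, sublinearity gives $f(y)\ge\langle\nabla f(x),y\rangle$ for all $y$ and almost all $x$. Take $x=G$ and $y=b+AG$, take expectations, and use Assumption 2. ∎

## B Proof of Termination

**Lemma 6.** *Under Assumption 1, step 2 of Algorithm 1 is well defined and runs at most $m$ times. At termination, $\gamma_F(L)\ge e^{-k}$, and the covariance of $\gamma_F(\cdot\mid L)$ is $\succeq(1-\eta)I$ on $F$. If $K=-K$, then $b=0$.*

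*Proof.* Let $v$ solve (5), and let $g$ be standard normal. By Fubini's theorem,

$$u(t):=\frac{\gamma_{F\cap v^\perp}(L_t)}{\gamma_F(L)}$$

is the density of $\langle v,G_F\rangle$ given $G_F\in L$, taken with respect to the law of $g$. Since $\mathbb Eu(g)=1$,

$$\chi^2:=\mathbb E(u(g)-1)^2=\mathbb Eu(g)^2-1\le\sup u-1.$$

The Cauchy–Schwarz inequality gives

$$|\mathbb E\,g\,u(g)|=|\mathbb E\,g\,(u(g)-1)|\le\chi,$$

$$|\mathbb E\,g^2u(g)-1|=|\mathbb E(g^2-1)(u(g)-1)|\le\sqrt2\,\chi.$$

The variance in (5) is thus at least $1-\sqrt2\chi-\chi^2$, so $\sqrt2\chi+\chi^2\ge\eta$. If $\chi^2\le\eta^2/3$, the left side would be at most $(\sqrt{2/3}+\eta/3)\eta<\eta$. Therefore

$$\sup u>1+\eta^2/3\ge e^{\eta^2/4},$$

and some $t$ satisfies (6). If $L=-L$, then $u$ is even, and it is log-concave by Prékopa's theorem. Its supremum is then $u(0)$.

The update preserves the identity $L=(K-z)\cap F$. After $j$ episodes we have $1\ge\gamma_F(L)\ge e^{-k+j\eta^2/4}$, so $j\le4k/\eta^2=m$. The covariance bound follows from infeasibility of (5). If $K=-K$, then $z=0$ and $L=-L$ throughout, which gives $b=0$. ∎

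## C Proof of the Section Bound

Let $F,L,z$ be the final state of the algorithm, and regard all matrices as operators on $F$. We assume $F\ne\{0\}$, since otherwise the claims below are trivial. By Lemma 1, $H=I-D\Phi$ is symmetric and $0\preceq H\preceq I$ almost everywhere.

We first bound the truncation error of one sample, both in each direction and in total.

**Lemma 7.** *The matrix $A:=\mathbb E[H(G_F)^2]$ satisfies $A\preceq\eta I$ and $\operatorname{tr}A\le2k$.*

*Proof.* For a unit vector $v\in F$, Lemma 6 and the Gaussian Poincaré inequality give

$$1-\eta\le\operatorname{Var}\langle v,\Phi(G_F)\rangle\le\mathbb E|D\Phi(G_F)v|^2\le\mathbb E\langle v,D\Phi(G_F)v\rangle.$$

The last step uses $(D\Phi)^2\preceq D\Phi$. Hence $\mathbb EH(G_F)\preceq\eta I$. Since $H^2\preceq H$, the first claim follows.

For the second claim, take logarithms in (3) and substitute $\Phi(x)=x-R(x)$. For almost every $x$,

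$$\begin{aligned}
k\ge-\log\gamma_F(L)&=\tfrac12|R(x)|^2-\langle x,R(x)\rangle-\log\det(I-H(x))\\
&\ge-\langle x,R(x)\rangle+\operatorname{tr}H(x)+\tfrac12\operatorname{tr}H(x)^2.
\end{aligned}$$

Here we applied $-\log(1-s)\ge s+s^2/2$ to each eigenvalue. Since $R$ is Lipschitz, integration by parts gives $\mathbb E\langle G_F,R(G_F)\rangle=\mathbb E\operatorname{tr}H(G_F)$. Taking expectations yields $k\ge\frac12\operatorname{tr}A$. ∎

Next we show that the errors of different samples overlap little. The trace bound takes the place of the dimension.

**Lemma 8.** *The matrix $S:=\sum_{i=1}^MH(G_i)^2$ satisfies $\mathbb E\lambda_{\max}(S)\le M/10$.*

*Proof.* Set $\theta:=\frac12\log(1/\eta)$ and $\tau:=M(e^\theta-1)$, so that $\tau\eta\le M\sqrt\eta$. Since $S\succeq0$, we have $e^{\theta\lambda_{\max}(S)}-1\le\operatorname{tr}(e^{\theta S}-I)$. By convexity, $e^{\tau s}-1\le\frac s\eta(e^{\tau\eta}-1)$ for $s\in[0,\eta]$. Jensen's inequality and Lemmas 3 and 7 now give

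$$e^{\theta\,\mathbb E\lambda_{\max}(S)}\le1+\operatorname{tr}(e^{\tau A}-I)\le1+\frac{2k}{\eta}(e^{\tau\eta}-1)\le m\,e^{M\sqrt\eta}.$$

The last step uses $1\le2k/\eta=\sqrt{km}\le m$. Thus

$$\mathbb E\lambda_{\max}(S)\le\frac{\log m}{\theta}+\frac{M\sqrt\eta}{\theta}.$$

Because $m/k\ge4^5$, we have $\theta=\frac14\log\frac m{4k}\ge\frac15\log\frac mk$. By (4), the first term is then at most $M/20$. Because $\eta\le1/100$, we have $\sqrt\eta/\theta\le0.1/\log10<1/20$. The second term is therefore also at most $M/20$. ∎

We can now compare the two averages.

**Lemma 9.** *We have $\bar Y\in K$. The vector $Z:=b+\bar G-\bar Y$ lies in $F$, and every sublinear $f$ on $F$ satisfies*

$$\mathbb Ef(Z)\le\frac1{2\sqrt M}\,\mathbb Ef(G_F).$$

*Proof.* Each $Y_i$ lies in $z+L\subseteq K$, so $\bar Y\in K$ by convexity. Since $\mathbb ER(G_F)=-\mathbb E\Phi(G_F)$,

$$Z=\frac1M\sum_{i=1}^M\big(R(G_i)-\mathbb ER(G_i)\big)\in F.$$

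Apply Lemma 2 to the map $(x_1,\dots,x_M)\mapsto\frac1M\sum_iR(x_i)$ on $F^M$. With independent copies $G_i'$ of the samples,

$$\mathbb Ef(Z)\le\frac\pi{2M}\,\mathbb Ef\Big(\sum_{i=1}^MH(G_i)G_i'\Big).$$

Given $G_1,\dots,G_M$, the sum is a centered Gaussian vector with covariance $S$. By Lemma 5(1), Jensen's inequality and Lemma 8,

$$\mathbb Ef(Z)\le\frac\pi{2M}\,\mathbb E\sqrt{\lambda_{\max}(S)}\;\mathbb Ef(G_F)\le\frac{\pi}{2\sqrt{10M}}\,\mathbb Ef(G_F).$$

The claim follows from $\pi<\sqrt{10}$. ∎

*Proof of Theorem 1.* By Lemma 6, $F$ has codimension at most $m$, and $b=0$ in the symmetric case.

The point $b-z$ is the barycenter of an absolutely continuous probability measure on $L$. It lies in the interior of $L$ relative to $F$, since otherwise a supporting hyperplane would carry the whole measure. Hence $b\in K$, and $f:=\|\cdot\|_{K-b}$ is finite and sublinear on $F$.

We have $\bar G=(\bar Y-b)+Z$, where $\bar Y-b\in(K-b)\cap F$. Moreover, $\bar G$ has the law of $G_F/\sqrt M$. Subadditivity and Lemma 9 give

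$$\frac{\mathbb Ef(G_F)}{\sqrt M}\le1+\frac{\mathbb Ef(G_F)}{2\sqrt M}.$$

Therefore $\mathbb Ef(G_F)\le2\sqrt M$. The theorem follows from (4) and $2\sqrt{101}<21$. ∎

## D Proof of the Small-Ball Bound

*Proof of Theorem 2.* Write $w=w(f)$, and set

$$K:=\{x:f(x)\le\delta w\},\qquad k:=\max\{1,-\log\gamma(K)\},\qquad m:=n/4.$$

The set $K$ is closed and convex and contains a neighborhood of the origin, so $k$ is finite. Since $\gamma(K)\le3e^{-k}$, it suffices to prove $k\ge cn^{1-C\delta^2}$. This is immediate if $10^5k>m$.

Otherwise Assumption 1 holds, and we run Algorithm 1. By Lemma 6, $\dim F\ge3n/4$. Apply Lemma 5(2) with $A$ equal to $M^{-1/2}$ times the projection onto $F$. Combining it with Lemma 9 and Lemma 5(1) gives

$$\frac{3w}{4\sqrt M}\le\mathbb Ef(b+\bar G)\le\mathbb Ef(\bar Y)+\mathbb Ef(Z)\le\delta w+\frac{w}{2\sqrt M}.$$

Hence $1\le16\delta^2M$. By (4), this implies $\log(m/k)\le1616\,\delta^2\log m$, so

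$$k\ge m^{1-C\delta^2}\ge\tfrac14n^{1-C\delta^2}.$$

The statement for arbitrary norms follows from Lemma 4. ∎

## E Proofs of the Corollaries

*Proof of Corollary 1.* Fix an expansion $X=\sum_ig_ie_i$. It converges almost surely and in $L^1$. For $n>m$, let

$$K:=\Big\{x\in\mathbb R^n:\Big\|\sum_{i\le n}x_ie_i\Big\|\le\zeta\Big\}.$$

This set is closed, convex and symmetric. Anderson's inequality, applied conditionally on the tail of the series, gives $\gamma(K)\ge\Pr[\|X\|\le\zeta]\ge e^{-k}$.

Let $F$ be the subspace from Theorem 1. Rewrite the first $n$ terms of the expansion in an orthonormal basis of $\mathbb R^n$ that lists a basis of $F^\perp$ first. The first $m$ terms then include all directions of $F^\perp$. By Jensen's inequality, deleting further independent centered terms cannot increase the expected norm. Hence

$$l_m(X)\le\zeta\,\mathbb E\|G_F\|_K+\mathbb E\Big\|\sum_{i>n}g_ie_i\Big\|.$$

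The bound of Theorem 1 does not depend on $n$, so letting $n\to\infty$ proves the inequality.

For (2), take $k=m/10^5$ and $\zeta=C_1m^{-1/p}(\log m)^{q/p}$. If $C_1$ is large enough, then $\phi(\zeta)\le k$ for all large $m$. ∎

*Proof of Corollary 2.* Put $w=\mathbb E\|G\|$ and $\delta=\sqrt\alpha/60$, so that $C\delta^2\le\alpha/2$. By Markov's inequality, the norms of the columns of $\Gamma$ sum to at most $n^2w$ with probability at least $1-1/n$. On this event, $\|\Gamma y\|\le n^2w|y|$ for all $y$.

Take a $\delta/(2n^2)$-net of the unit sphere of $\mathbb R^d$ with at most $(6n^2/\delta)^d$ points. For each net point $y$, the vector $\Gamma y$ is standard Gaussian. By Theorem 2, the probability that some net point has $\|\Gamma y\|\le\delta w$ is at most

$$3\exp\big(n^{1-\alpha}\log(6n^2/\delta)-cn^{1-\alpha/2}\big)\le1/n$$

for $n\ge n_0(\alpha)$. Outside the two failure events, the triangle inequality gives $\|\Gamma y\|\ge\delta w/2$ for every unit vector $y$. ∎

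## F Proof of Sharpness

*Proof of Proposition 1.* For the first claim, let $K=[-r,r]^{2m}$ with

$$r=\sqrt{2\log(4m/k)}\le2\sqrt{\log(m/k)}.$$

A standard normal $g$ satisfies $\Pr[|g|>r]\le e^{-r^2/2}=k/(4m)$. Thus $\gamma(K)\ge(1-k/(4m))^{2m}\ge e^{-k}$.

The norm $\|\cdot\|_\infty$ satisfies Assumption 2, by invariance under signed permutations. Also $K-b\subseteq2K$ for every $b\in K$. Since $\dim F\ge m$, Lemma 5(2) gives

$$\mathbb E\|G_F\|_{K-b}\ge\frac{\mathbb E\|G_F\|_\infty}{2r}\ge\frac{\mathbb E\|G\|_\infty}{4r}.$$

The claim follows because $\mathbb E\|G\|_\infty\asymp\sqrt{\log m}$.

For the second claim, let $X=TG$, scaled so that $\mathbb E\|X\|_\infty=1$. By Sudakov's inequality, there is a universal $C_0\ge1$ such that every family of coordinates of $X$ that is $\epsilon$-separated in $L^2$ has at most $\exp(C_0^2/\epsilon^2)$ members. Take $\epsilon=C_0\sqrt{2/\log n}$ and a maximal such family, indexed by $J$. Then $|J|\le\sqrt n$, and each coordinate can be written as

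$$X_i=X_{j(i)}+D_i,\qquad j(i)\in J,\qquad\mathbb ED_i^2\le\epsilon^2.$$

Each $X_j$ has variance at most $\pi/2$, so $\Pr[|X_j|\le\delta/2]\ge\delta/4$. For any $c'\le1/(16C_0^2)$, we also have $\Pr[|D_i|>\delta/2]\le n^{-c'\delta^2}$. Šidák's inequality gives

$$\Pr[\|X\|_\infty\le\delta]\ge(\delta/4)^{\sqrt n}\big(1-n^{-c'\delta^2}\big)^n\ge\exp\big(-3n^{1-c'\delta^2}\big)$$

for $n\ge n_0(\delta)$. ∎
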